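\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\begin{document}

\title{MTR: Moment Trust Region for Safe Reinforcement Learning with Unknown Costs, with Conditionally Optimal Sample Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe reinforcement learning with conditional value at risk (CVaR) often keeps only two moments of the discounted cost.
We show that, when the cost function is unknown, two moments mark a computational boundary.
We consider a finite Markov decision process with known dynamics, in which the cost is an unknown function of $n$ labels.
From trajectories of a trusted, possibly history-dependent policy, a learner must find a policy that is at most $\epsilon$ riskier for every such cost.
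Our method, \emph{MTR}, approximately matches the first $k\ge2$ moments of all costs from $O(n^{k/2}\sqrt{\log n})$ trajectories, in polynomial time for fixed $k$ and accuracy.
Under the standard hardness assumption for noisy sparse parities, we then determine the exponent of $n$ that polynomial-time learners need in order to reach every fixed accuracy.
For each nonconstant continuous risk measure it equals $\max\{1,k/2\}$, where $k$ is the number of moments that determine the measure.
Thus only mean--variance criteria, such as the Gaussian approximation of CVaR, have an exponent below $3/2$, although a linear number of trajectories always suffices with unlimited computation.
Matching all cost distributions within Wasserstein distance $\epsilon$ in polynomial time takes $n^{\Theta(1/\epsilon)}$ trajectories, where the lower bound uses the same assumption.
\end{abstract}

\section{Introduction}

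\IEEEPARstart{A}{robot} is safe only with respect to a cost function, and that function is often the least certain part of the design.
Safe reinforcement learning (safe RL) maximizes reward under a limit on a statistic of the discounted cost \cite{altman,cpo}.
Since an expectation hides rare failures, a common choice of statistic is the conditional value at risk (CVaR) \cite{ru}.
The TRC method of Kim and Oh \cite{trc} makes CVaR manageable by treating the discounted cost as Gaussian.
Only two moments are then needed, and TRC expresses the second through a doubly discounted state distribution.
This raises a basic question: is stopping at two moments only a convenience, or is there a real barrier between the second moment and the third?

We answer this question in the setting where safety is demonstrated instead of written down.
The learner sees trajectories of a trusted policy and knows only that the cost is a function of $n$ labels, such as state--action pairs or cells of a map.
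It must return a policy that is nearly as safe as the trusted one, whatever the cost is.
For constraints on expectations, it is enough to match visit frequencies \cite{abbeel,syed}.
For tail constraints it is not.
Two drivers may pass each hazard equally often, while only one of them becomes careful after a near miss.
The first has a lighter tail, and the difference lies in how the driver uses the past.
Optimal CVaR policies depend on the past in this way \cite{bauerle}, so we allow the trusted policy to be history-dependent.

Lazzati and Metelli \cite{lm} showed, in a finite-horizon model with known dynamics, that a number of demonstrations nearly linear in the number of state--action pairs suffices to match the return distributions of all reward functions.
Their method calls an optimization oracle, and they asked whether it can be implemented efficiently, even approximately.

We propose a moment trust region method, called \emph{MTR}.
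It extends the doubly discounted distribution to a $k$-fold discounted distribution, and it maximizes reward in a trust region around an estimate of that distribution.
Our results concern finite Markov decision processes (MDPs), and ``polynomial time'' always means polynomial for a fixed accuracy.
There are three main contributions.
\begin{enumerate}
\item For $k\ge2$, MTR matches $k$ moments of every cost to any fixed accuracy from $O(n^{k/2}\sqrt{\log n})$ trajectories (Theorem \ref{thm:upper}).
With known dynamics, this number depends on neither the horizon nor the number of states.
\item Assuming that noisy sparse parities are hard, the exponent is optimal for \emph{every} nonconstant continuous risk measure (Theorem \ref{thm:exact}).
The variance has the same exponent as the mean, and each further moment adds $1/2$.
\item Under the same assumption, matching entire cost distributions in polynomial time takes $n^{\Theta(1/\epsilon)}$ trajectories (Theorem \ref{thm:rates}), and the oracle of \cite{lm} has no efficient implementation (Corollary \ref{cor:oracle}).
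\end{enumerate}
Table \ref{tab} summarizes the exponents.
For CVaR itself we show that the exponent is unbounded as $\epsilon\to0$, but we do not determine its exact rate.

\begin{table}[h]
\centering
\caption{Exponent of $n$ in the number of trajectories, for small fixed $\epsilon$. Lower bounds above $1$ use Assumption \ref{as}.}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Criterion & Unlimited computation & Polynomial time\\ \hline
Mean, Gaussian CVaR & $1$ & $1$\\
Continuous, needs exactly $k\ge2$ moments & $1$ & $k/2$\\
$\CVaR_\alpha$, fixed rational $\alpha\le1/2$ & $1$ & between $\Omega(\epsilon^{-2/3})$ and $O(\epsilon^{-1})$\\
Entire distribution & $1$ & $\Theta(\epsilon^{-1})$\\ \hline
\end{tabular}
\end{table}

\section{RELATED WORK}

We group earlier work into \emph{risk-constrained RL}, \emph{learning from demonstrations}, and \emph{trade-offs between data and computation}.

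In risk-constrained RL the cost is observed.
Tang et al.\ \cite{wcpg}, Yang et al.\ \cite{wcsac}, and Kim and Oh \cite{trc} use the Gaussian approximation.
Kim et al.\ \cite{srcpo} avoid it by adding the accumulated cost to the state, which is impossible when the cost is unknown.
Rowland et al.\ \cite{rowland} single out moments for a different reason, namely that they satisfy closed Bellman equations.

In learning from demonstrations, Abbeel and Ng \cite{abbeel} and Syed et al.\ \cite{syed} match expected returns for unknown rewards.
Lacotte et al.\ \cite{lacotte} add a CVaR requirement and search among Markov policies.
The closest work is that of Lazzati and Metelli \cite{lm}.
They give efficient algorithms when the reward is known, and the oracle-based result described above when it is not.

Daniely et al.\ \cite{dls} proved a conditional trade-off between data and computation for halfspaces over sparse vectors.
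Barak and Moitra \cite{bm} connected tensor completion to the refutation of random parity equations through the Rademacher complexity of a sum-of-squares norm, and we use that connection.
Abascal et al.\ \cite{agk} showed that about $n^{k/2}$ parity equations with arbitrary supports and random right-hand sides can be refuted efficiently.
Our Lemma \ref{lem:conc} is a version of their result, and its proof uses the reweighting idea of Hsieh et al.\ \cite{hkm}.
Our Lemma \ref{lem:memory} is a discounted version of the robustness of random sampling to an adversary who sees the sample, due to Ben-Eliezer and Yogev \cite{by}.
What is new here is the resulting algorithm for sequential decisions and the matching lower bound for each risk measure.

\section{BACKGROUND}

\subsection{Markov Decision Process with Unknown Costs}

Let $M=(\mathcal S,\mathcal A,\rho,\mathcal P,R,\gamma)$ be a finite MDP with rational data and description length $|M|$.
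Here $\rho$ is the initial distribution, $\mathcal P$ is the transition model, and $0<\gamma<1$.
Write $\mathcal E=\mathcal S\times\mathcal A\times\mathcal S$ and $e_t=(s_t,a_t,s_{t+1})$.
Policies may be randomized and history-dependent.
For $f:\mathcal E\to[0,1]$, the normalized discounted sum is
\begin{equation}
X_f:=(1-\gamma)\sum_{t\ge0}\gamma^tf(e_t)\in[0,1].
\end{equation}
The reward $R:\mathcal E\to[0,1]$ is known, and $J(\pi):=\E_\pi X_R$.

A known map $\ell$ from $\mathcal E$ onto $[n]=\{1,\dots,n\}$, with $n\ge2$, assigns a label to each transition.
A \emph{cost} is any vector $c\in[0,1]^n$, identified with the function $c\circ\ell$.
The law of $X_c$ under $\pi$ is denoted by $\eta^\pi_c$.

\subsection{Risk Measures and Sample Exponents}

Let $W_1$ be the Wasserstein distance between laws on $[0,1]$.
In this paper a \emph{risk measure} is any real function $F$ of such laws that is continuous in $W_1$.
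Two examples, for $0<\alpha<1$, are CVaR and its Gaussian approximation:
\begin{equation}
\CVaR_\alpha(X)=\min_b\Big\{b+\frac{\E(X-b)_+}{\alpha}\Big\},\qquad
\E X+\frac{\phi(\Phi^{-1}(\alpha))}{\alpha}\sqrt{\operatorname{Var}X},
\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function.
The \emph{order} $k(F)$ is the least $k$ such that any two laws with the same first $k$ moments have the same value of $F$.
If there is no such $k$, then $k(F)=\infty$.

A \emph{learner} receives $M$, $\ell$, and random access to $N$ independent trajectories of an unknown policy $\pi_0$.
It is \emph{efficient} if it runs in time polynomial in $|M|$ and outputs an \emph{executable} policy $\hat\pi$, that is, a randomized program with memory that takes polynomial time per step.
It is \emph{$\epsilon$-safe for $F$} if, for all $M$, $\ell$ and $\pi_0$, with probability at least $2/3$,
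\begin{equation}
\label{eq:safe}
F(\eta_c^{\hat\pi})\le F(\eta_c^{\pi_0})+\epsilon\qquad\text{for all }c\in[0,1]^n.
\end{equation}
In that case $\hat\pi$ inherits, up to $\epsilon$, every constraint on $F$ that $\pi_0$ satisfies.

Let $\theta(F,\epsilon)$ be the infimum of all $\theta\ge0$ for which some efficient $\epsilon$-safe learner uses $N=O(n^\theta)$ trajectories.
Constants and polynomials may depend on $F$ and $\epsilon$.
The \emph{sample exponent} of $F$ is
\[
\theta(F):=\sup_{\epsilon>0}\theta(F,\epsilon).
\]
We define $\theta_W(\epsilon)$ like $\theta(F,\epsilon)$, with (\ref{eq:safe}) replaced by $\sup_cW_1(\eta_c^{\hat\pi},\eta_c^{\pi_0})\le\epsilon$.

\subsection{Noisy Sparse Parities}

A parity sample consists of a uniformly random tuple $(i_1,\dots,i_r)$ of distinct elements of $[V]$ and a bit $b$.
In the \emph{null} case, $b$ is uniform and independent of the tuple.
In the \emph{planted} case, $b=x_{i_1}\oplus\dots\oplus x_{i_r}\oplus e$.
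Here the secret $x\in\{0,1\}^V$ is uniform and shared by all samples, and $e$ is an independent Bernoulli$(1/4)$ bit.

\begin{assumption}
\label{as}
For all fixed $r\ge3$ and $\theta<r/2$, every randomized polynomial-time algorithm that is given $\lceil V^\theta\rceil$ samples distinguishes the two cases with advantage $o(1)$ as $V\to\infty$.
\end{assumption}

This is the usual sparse LPN, or noisy XOR, assumption, which goes back to \cite{feige,alekhnovich}.
It is supported by lower bounds for statistical algorithms \cite{fpv} and for the sum-of-squares hierarchy \cite{kmow}.
Our upper bounds do not use it.

\section{PROPOSED METHOD}

We first identify the object that carries the moments of all costs.
We then describe a policy class in which this object can be optimized and a norm in which it can be estimated.
These two ingredients give the algorithm.

\subsection{The $k$-Fold Discounted Distribution}

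Call a random time \emph{geometric} if it equals $t$ with probability $(1-\gamma)\gamma^t$.
Let $D_k^\pi$ be the joint law of the labels seen along one trajectory of $\pi$ at $k$ independent geometric times.
It is a symmetric tensor on $[n]^k$, and
\begin{equation}
\label{eq:moments}
\E_\pi X_c^j=\big\langle D_k^\pi,\;c^{\otimes j}\otimes\mathbf 1^{\otimes(k-j)}\big\rangle,\qquad j\le k.
\end{equation}
By polarization, two policies have the same $D_k$ exactly when they have the same first $k$ moments for every cost.
For $k=2$, the earlier of the two times is geometric with ratio $\gamma^2$, and the state at that time follows the doubly discounted distribution of \cite{trc}.

\subsection{Policies with a Sample Memory}

We augment the state with $K$ slots, all initially empty.
After step $t$, each empty slot independently stores $e_t$ with probability $1-\gamma$ and keeps it forever.
A policy of the augmented MDP may read the slots.
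Let $Z_1,\dots,Z_K$ be their final contents, and put $\hat X_f:=K^{-1}\sum_if(Z_i)$.
A policy that reads the slots can bias this average, but only slightly.

\begin{lemma}
\label{lem:memory}
For every policy of the augmented MDP and every $f:\mathcal E\to[0,1]$, we have $\E|X_f-\hat X_f|\le3/\sqrt K$.
\end{lemma}

For an augmented state $\bar s$ with at least one empty slot, let $q(\bar s,a)$ be the expected number of visits to $(\bar s,a)$.
Each step fills all remaining slots with probability at least $(1-\gamma)^K$, so these states are transient under every policy.
By the theory of transient MDPs \cite{altman}, the vectors $q$ of all policies form the bounded polytope
\begin{equation}
\mathcal Q:=\Big\{q\ge0:\ \sum_aq(\bar s,a)=\bar\rho(\bar s)+\sum_{\bar s',a'}q(\bar s',a')\bar{\mathcal P}(\bar s|\bar s',a')\ \text{ for all transient }\bar s\Big\},
\end{equation}
where bars denote the augmented model.
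Each $q\in\mathcal Q$ is attained by the policy $\pi(a|\bar s)\propto q(\bar s,a)$, which acts arbitrarily where this is undefined.

Let $\hat z$ be the empirical distribution of the labels of $Z_1,\dots,Z_K$.
The law of $(Z_1,\dots,Z_K)$ is linear in $q$, and so are
\begin{equation}
\hat J(q):=\E\hat X_R,\qquad T(q):=\E\,\hat z^{\otimes k}.
\end{equation}
Identity (\ref{eq:moments}) also holds with $\hat X_c$ and $T(q)$ in place of $X_c$ and $D_k^\pi$.

\subsection{A Tractable Trust Region}

Estimating a distribution on $[n]^k$ in the $\ell_1$ norm takes order $n^k$ samples, so we use a weaker norm.
Let $\mathcal U=[n]^{\lfloor k/2\rfloor}$.
Let $\mathcal V=[n]$ for odd $k$ and $\mathcal V=\{1\}$ for even $k$, and identify $[n]^k$ with $\mathcal U\times\mathcal U\times\mathcal V$.
Introduce symbols $\mathsf x_a,\mathsf y_b,\mathsf z_j$ for $a,b\in\mathcal U$ and $j\in\mathcal V$.
A family of unit vectors $\mathbf v_I$, indexed by the sets $I$ of at most two symbols, is \emph{consistent} if $\langle\mathbf v_I,\mathbf v_{I'}\rangle$ depends only on the symmetric difference of $I$ and $I'$.
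Define
\begin{equation}
\label{eq:norm}
\|T\|_*:=\max_{\text{consistent }\mathbf v}\Big|\sum_{a,b,j}T_{abj}\big\langle\mathbf v_{\{\mathsf x_a,\mathsf y_b\}},\mathbf v_{\{\mathsf z_j\}}\big\rangle\Big|.
\end{equation}
This is the degree-four sum-of-squares relaxation, computed by semidefinite programs of size $n^{O(k)}$.
Any assignment of signs to the symbols gives a consistent family, with $\mathbf v_I$ the product of the signs in $I$.
By multilinearity, for all $c_1,\dots,c_k\in[-1,1]^n$,
\begin{equation}
\label{eq:sandwich}
|\langle T,c_1\otimes\dots\otimes c_k\rangle|\le\|T\|_*\le\|T\|_1.
\end{equation}

\begin{lemma}
\label{lem:conc}
Let $k\ge2$ and $0<\delta<1$, and suppose that
\begin{equation}
\label{eq:N}
N\ge(64/\delta)^5\,n^{k/2}\sqrt{\ln(2n^k)}.
\end{equation}
Let $\hat T$ be the empirical distribution of $N$ independent samples from any distribution $T$ on $[n]^k$.
Then $\|\hat T-T\|_*\le\delta$ with probability at least $1-e^{-N\delta^2/8}$.
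\end{lemma}

Appendix A proves both lemmas.

\subsection{Policy Optimization in the Trust Region}

MTR maximizes the reward over a trust region of radius $\delta$ around an estimate $\hat T$.
We impose the trust region as a penalty:
\begin{equation}
\label{eq:program}
\underset{q\in\mathcal Q}{\mathrm{maximize}}\quad\mathcal L(q):=\hat J(q)-\frac1\delta\big(\|T(q)-\hat T\|_*-\delta\big)_+.
\end{equation}
The objective is concave and can be evaluated to any accuracy.
The ellipsoid method therefore solves (\ref{eq:program}) to additive accuracy $\delta$ in time polynomial in the size of the program \cite{gls}.
Algorithm \ref{alg} lists the steps.

\begin{algorithm}[h]
\caption{MTR}
\label{alg}
\begin{algorithmic}[1]
\Require MDP $M$, labels $\ell$, $N$ trajectories of $\pi_0$, parameters $k,K,\delta$.
\For{each trajectory}
\State Draw independent geometric times $t_1,\dots,t_K$ and independent uniform indices $i_1,\dots,i_k\in[K]$.
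\State Record the labels at times $t_{i_1},\dots,t_{i_k}$.
\EndFor
\State Let $\hat T$ be the empirical distribution of the $N$ records.
\State Find $\hat q\in\mathcal Q$ that solves (\ref{eq:program}) to additive accuracy $\delta$.
\State \Return the policy $\hat\pi(a|\bar s)\propto\hat q(\bar s,a)$, which simulates the slots internally.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $k\ge2$ and $K\ge1$, let $\delta\in(0,1)$ be the reciprocal of an integer, and let $N$ satisfy (\ref{eq:N}).
MTR runs in time polynomial in $|M|^{K+k}$ and $N$.
With probability at least $1-e^{-N\delta^2/8}$, the following hold simultaneously for all costs $c$, all $j\le k$, and all policies $\pi$ with $D_k^\pi=D_k^{\pi_0}$:
\begin{align}
|\E_{\hat\pi}X_c^j-\E_{\pi_0}X_c^j|&\le4\delta+6j/\sqrt K,\label{eq:a}\\
W_1(\eta_c^{\hat\pi},\eta_c^{\pi_0})&\le C_0(1/k+4^k\delta)+6/\sqrt K,\label{eq:b}\\
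J(\hat\pi)&\ge J(\pi)-\delta-3/\sqrt K.\label{eq:c}
\end{align}
Here $C_0$ is an absolute constant.
\end{theorem}

Appendix B contains the proof.
By (\ref{eq:c}), MTR can improve on the trusted policy: it competes with every policy whose costs have the same $k$ moments.
Choosing $k=\Theta(1/\epsilon)$, $\delta=\Theta(\epsilon4^{-k})$ and $K=\Theta(1/\epsilon^2)$ makes (\ref{eq:b}) at most $\epsilon$.
Hence all cost distributions are matched with
\begin{equation}
\label{eq:full}
n^{O(1/\epsilon)}\text{ trajectories and time }|M|^{O(1/\epsilon^2)}.
\end{equation}

The safety guarantees extend to unknown dynamics, with no interaction with the environment (Appendix C).

\begin{corollary}
\label{cor:offline}
Suppose that $\rho$ and $\mathcal P$ are unknown and that $\delta<1/2$.
With $O\big(|\mathcal S|^2|\mathcal A|K^4\delta^{-2}(1-\gamma)^{-4}\big)$ additional trajectories, a variant of MTR achieves (\ref{eq:a}) and (\ref{eq:b}), with $2\delta$ in place of $\delta$, with probability at least $0.9$.
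Its running time is polynomial in $|M|^{K+k}$ and the number of trajectories.
\end{corollary}

\section{LOWER BOUNDS}

\subsection{Baseline with Unlimited Computation}

Without a limit on computation, $O(n)$ trajectories suffice for any fixed accuracy, by the argument of \cite{lm}.
Indeed, $X_c=\langle c,\xi\rangle$, where $\xi$ is the discounted label distribution of the trajectory.
The functions $\xi\mapsto f(\langle c,\xi\rangle)$, with $f$ being $1$-Lipschitz and $f(0)=0$, have a uniform $\epsilon$-net whose size has logarithm $O(n\log(1/\epsilon)+1/\epsilon)$.
By Hoeffding's inequality, $O(n)$ trajectories then estimate all $\eta_c^{\pi_0}$ within $O(\epsilon)$ in $W_1$.
A policy that nearly minimizes the largest distance to these estimates is $O(\epsilon)$-close to $\pi_0$ for every cost.
Every exponent above $1$ in what follows is therefore caused by computation alone.

\subsection{Results}

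\begin{theorem}
\label{thm:exact}
Under Assumption \ref{as}, every nonconstant continuous risk measure $F$ satisfies
\begin{equation}
\theta(F)=\max\{1,\;k(F)/2\}.
\end{equation}
The upper bound is unconditional.
The lower bound holds for each fixed rational $\gamma\in(0,1)$, with two actions and with state--action pairs as labels.
\end{theorem}

In particular, $\theta(F)<3/2$ if and only if $F$ is a function of the mean and the variance.
This gives the two-moment model of \cite{trc,wcpg,wcsac} a justification that does not depend on the cost being Gaussian.
It does not say that the Gaussian formula is close to the true CVaR.
It says that no continuous criterion which uses more than two moments can be inherited efficiently, to every accuracy, from nearly linear data.

For criteria of infinite order, the exponent grows with the accuracy.

\begin{theorem}
\label{thm:rates}
Under Assumption \ref{as}, the following hold as $\epsilon\to0$.
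\begin{enumerate}
\item[(a)] $\theta_W(\epsilon)=\Theta(1/\epsilon)$.
\item[(b)] For rational $\alpha\in(0,1/2]$, the exponent $\theta(\CVaR_\alpha,\epsilon)$ is $\Omega(\epsilon^{-2/3})$ and $O(1/(\alpha\epsilon))$.
\end{enumerate}
Both upper bounds are unconditional.
\end{theorem}

Finally, consider the finite-horizon problem of \cite{lm}, with rewards in $[0,1]$ and unnormalized returns.
Its oracle minimizes, over policies, the maximum over rewards of the $W_1$ distance between the return distribution and its empirical estimate.

\begin{corollary}
\label{cor:oracle}
Under Assumption \ref{as}, no polynomial-time algorithm returns an executable policy whose objective is within $1/10$ of the optimum of this oracle problem, even with horizon six and two actions.
\end{corollary}

MTR nevertheless solves the underlying imitation problem in polynomial time when given more data.
For horizon $H$, put the time in the state, take $\gamma=1-1/(2H)$, and divide the reward at time $t$ by $2\gamma^t\ge1$.
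The normalized discounted sum is then the return divided by $4H$.
So (\ref{eq:full}) gives error $\epsilon H$ for all rewards from $(|\mathcal S||\mathcal A|H)^{O(1/\epsilon)}$ demonstrations.

The proofs are in Appendices D--F and share one construction.
The environment draws all but the last of $r$ hidden cost increments.
The trusted policy chooses the last one so as to bias the parity of their total.
This changes the cost distribution by an $r$-th finite difference, which an efficient learner with too few trajectories cannot reproduce.
On a grid, such differences span all changes that preserve the first $r-1$ moments.
A risk measure that can be inherited must therefore be blind to all of these changes.

\section{CONCLUSIONS}

We have determined, under a standard hardness assumption, the exponent of the number of demonstrations that an efficient learner needs to inherit risk constraints on unknown costs.
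For every nonconstant continuous risk measure, it depends only on the number of moments that the measure uses, and a trust region around the $k$-fold discounted distribution attains it.
The results are theoretical, and the degree of the running time of MTR is too large for direct use on robots.
The lower bounds rely on an unknown cost and a history-dependent trusted policy, so they do not apply to safe RL with observed costs.
The exact growth of the exponent for CVaR, between $\epsilon^{-2/3}$ and $\epsilon^{-1}$, remains open.

\appendix

\subsection{Preliminary}

\begin{proof}[Proof of Lemma \ref{lem:memory}]
Let $\nu_t$ be the number of empty slots before step $t$, and let $b_t=\nu_t-\nu_{t+1}$.
Under every policy, $\nu_t\sim\mathrm{Bin}(K,\gamma^t)$.
Given the past and $e_t$, we have $b_t\sim\mathrm{Bin}(\nu_t,1-\gamma)$.
Write
\[
\hat X_f-X_f=\frac1K\sum_t\big(b_t-(1-\gamma)\nu_t\big)f(e_t)+(1-\gamma)\sum_t\Big(\frac{\nu_t}K-\gamma^t\Big)f(e_t).
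\]
The first term is a sum of martingale differences, so its second moment is at most $K^{-2}\sum_t(1-\gamma)K\gamma^t=1/K$.
By Minkowski's inequality, the $L_2$ norm of the second term is at most $(1-\gamma)\sum_t\sqrt{\gamma^t/K}\le2/\sqrt K$.
\end{proof}

We use three published facts.
\begin{enumerate}
\item[(F1)] \emph{Grothendieck's inequality} (see \cite{an}).
For a real matrix $A$ and unit vectors $\mathbf p_i,\mathbf q_j$,
\[
\Big|\sum A_{ij}\langle\mathbf p_i,\mathbf q_j\rangle\Big|\le2\max_{p_i,q_j\in\{\pm1\}}\sum A_{ij}p_iq_j.
\]
\item[(F2)] \emph{Matrix Rademacher series} \cite[Thm.~4.1.1]{tropp}.
Let $A_g$ be fixed $d\times d$ matrices with $\|\sum A_gA_g^\top\|\le v$ and $\|\sum A_g^\top A_g\|\le v$.
For independent uniform signs $\varepsilon_g$, we have $\E\|\sum\varepsilon_gA_g\|\le\sqrt{2v\ln(2d)}$.
\item[(F3)] \emph{Moments and $W_1$} \cite[Prop.~1]{kv}.
If the vectors of the first $k$ moments of two laws on $[-1,1]$ are at Euclidean distance $\zeta$, then the laws are at $W_1$ distance $O(1/k+3^k\zeta)$.
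\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Put $u=|\mathcal U|$ and $w=|\mathcal V|$.
Then $u\sqrt w=n^{k/2}$ and $u,w\le n^{k/2}$.
By symmetrization,
\begin{equation}
\label{eq:sym}
\E\|\hat T-T\|_*\le\frac2N\,\E\Big\|\sum_{i=1}^N\sigma_i\mathbf 1_{(a_i,b_i,j_i)}\Big\|_*,
\end{equation}
where $(a_i,b_i,j_i)$ are the samples and $\sigma_i$ are independent uniform signs.
We fix the samples and bound the expectation over the signs.

Fix positive integers $L$ and $Q$.
A \emph{star} is a group of $L$ samples that share the pair $(a,j)$ or share the pair $(b,j)$.
A \emph{matching} is a group of $Q$ samples that share $j$, have distinct $a$'s, and have distinct $b$'s.
Remove stars and matchings greedily until none is left.
For each $j$, the remaining samples form a bipartite multigraph with degrees below $L$, in which a maximal matching has fewer than $Q$ edges.
Hence at most $2LQw$ samples remain, and they contribute at most $2LQw$ to the norm.

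\emph{Stars.}
By consistency, the inner product in (\ref{eq:norm}) equals both $\langle\mathbf v_{\{\mathsf x_a,\mathsf z_j\}},\mathbf v_{\{\mathsf y_b\}}\rangle$ and $\langle\mathbf v_{\{\mathsf y_b,\mathsf z_j\}},\mathbf v_{\{\mathsf x_a\}}\rangle$.
The contribution of the stars thus has the form in (F1), with one row per star and $2u$ columns.
There are at most $2^{N/L+2u}$ choices of signs in (F1), and each gives a sum of at most $N$ independent signs.
By the maximal inequality for sub-Gaussian variables, the expected contribution is at most
\[
2\sqrt{2N(N/L+2u)\ln2}\le3N\sqrt{1/L+2u/N}.
\]

\emph{Matchings.}
There are at most $N/Q$ matchings $g$.
For any consistent family, the Cauchy--Schwarz inequality bounds the square of their contribution by
\begin{equation}
\label{eq:cs}
\frac NQ\sum_g\Big\|\sum_{i\in g}\sigma_i\mathbf v_{\{\mathsf x_{a_i},\mathsf y_{b_i}\}}\Big\|^2
\le\frac NQ\Big(N+\sum_g\sum_{i\ne i'\in g}\sigma_i\sigma_{i'}\big\langle\mathbf v_{\{\mathsf x_{a_i},\mathsf x_{a_{i'}}\}},\mathbf v_{\{\mathsf y_{b_i},\mathsf y_{b_{i'}}\}}\big\rangle\Big).
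\end{equation}
Let $B_g$ be the $u^2\times u^2$ matrix with entry $\sigma_i\sigma_{i'}$ at $((a_i,a_{i'}),(b_i,b_{i'}))$ for $i\ne i'\in g$, and zeros elsewhere.
The $B_g$ are independent and have mean zero.
Each has at most one nonzero entry in each row and column.
With $\lambda=NQ/u^2$, the matrices
\[
\Lambda=\lambda I+\sum_gB_gB_g^\top,\qquad\Lambda'=\lambda I+\sum_gB_g^\top B_g
\]
are therefore diagonal, do not depend on the signs, and have trace at most $2NQ$.
Put $A_g=\Lambda^{-1/2}B_g\Lambda'^{-1/2}$.
The double sum in (\ref{eq:cs}) is at most
\[
\sqrt{\operatorname{tr}\Lambda\,\operatorname{tr}\Lambda'}\;\Big\|\sum_gA_g\Big\|\le2NQ\,\Big\|\sum_gA_g\Big\|.
\]
For all values of the signs, both $\sum A_gA_g^\top$ and $\sum A_g^\top A_g$ have norm at most $1/\lambda$.
Symmetrization over $g$ and (F2) give $\E\|\sum A_g\|\le2\sqrt{2\ln(2u^2)/\lambda}$.

\emph{Conclusion.}
Adding the three contributions and using Jensen's inequality, the right side of (\ref{eq:sym}) is at most twice
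\begin{equation}
\label{eq:three}
3\sqrt{\frac1L+\frac{2u}N}+\Big(\frac1Q+4u\sqrt{\frac{2\ln(2u^2)}{NQ}}\Big)^{1/2}+\frac{2LQw}N.
\end{equation}
Let $\kappa=\delta/64$, $L=\lceil\kappa^{-2}\rceil$ and $Q=\lceil\kappa^3N/w\rceil$.
Condition (\ref{eq:N}) gives
\[
u/N\le\kappa^5,\qquad\kappa^{-2}\le Q\le2\kappa^3N/w,\qquad NQ\ge\kappa^{-7}u^2\ln(2u^2).
\]
The three terms of (\ref{eq:three}) are then at most $5.2\kappa$, $2.6\kappa$ and $8\kappa$.
Hence $\E\|\hat T-T\|_*\le\delta/2$.
By (\ref{eq:sandwich}), changing one sample changes the norm by at most $2/N$, so McDiarmid's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
The polytope $\mathcal Q$ has at most $|\mathcal S||\mathcal A|(|\mathcal E|+1)^K$ variables, and $n\le|\mathcal E|$.
This gives the running time.

View a policy $\pi$ of $M$ as an augmented policy that ignores the slots, and let $q_\pi\in\mathcal Q$ be its vector.
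Its slots are filled at geometric times that are independent of each other and of the trajectory.
Thus $\hat J(q_\pi)=J(\pi)$, and $T(q_\pi)$ is the law of the record that Algorithm \ref{alg} would take from a trajectory of $\pi$.
A record uses at most $k$ of the $K$ times, so $T(q_\pi)$ is determined by $D_k^\pi$.
By Lemma \ref{lem:conc}, we have $\|\hat T-T(q_{\pi_0})\|_*\le\delta$ with the stated probability.
Assume this event.

If $D_k^\pi=D_k^{\pi_0}$, then $\mathcal L(q_\pi)=J(\pi)$.
Therefore $\hat J(\hat q)\ge\mathcal L(\hat q)\ge J(\pi)-\delta$, and Lemma \ref{lem:memory} gives (\ref{eq:c}).

Taking $\pi=\pi_0$ shows that $\mathcal L(\hat q)\ge-\delta$.
Since $\hat J\le1$, the penalty at $\hat q$ is at most $2$.
Hence $\|T(\hat q)-\hat T\|_*\le3\delta$ and $\|T(\hat q)-T(q_{\pi_0})\|_*\le4\delta$.
By (\ref{eq:sandwich}), for every $c$, each of the first $k$ moments of $\hat X_c$ differs by at most $4\delta$ between $\hat\pi$ and $\pi_0$.
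Since $t\mapsto t^j$ is $j$-Lipschitz on $[0,1]$, Lemma \ref{lem:memory} applied to both policies gives (\ref{eq:a}).
Applying (F3) to the two laws of $\hat X_c$, and then Lemma \ref{lem:memory}, gives (\ref{eq:b}).
\end{proof}

\subsection{Proof of Corollary \ref{cor:offline}}

\begin{proof}
Put $B=K/(1-\gamma)$ and $\zeta=\delta/(13B^2)$.
Let $d$ be the law of $e_t$ under $\pi_0$ at a geometric time $t$.
With probability at least $0.95$, $O(|\mathcal E|/\zeta^2)$ trajectories give empirical estimates $\tilde\rho$ and $\tilde d$ within $\zeta$ of $\rho$ and $d$ in $\ell_1$.
Let $\tilde{\mathcal P}$ be the conditional law of $s'$ given $(s,a)$ under $\tilde d$, chosen arbitrarily for unseen pairs.
The function $\mathrm{err}(s,a)=\|\mathcal P(\cdot|s,a)-\tilde{\mathcal P}(\cdot|s,a)\|_1\le2$ satisfies $\E_d\,\mathrm{err}\le2\zeta$.

For any augmented policy, let $\mu$ and $\tilde\mu$ be the laws of the final slot contents in the true and estimated models.
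Let $\chi$ be the law of the content of a uniformly chosen slot, in either one of the models.
While a slot is empty, each visit to $(s,a)$ is stored with probability at least $1-\gamma$.
The expected number of such visits is thus at most $B\chi(s,a)$.
Coupling the two models until they first disagree gives
\begin{equation}
\label{eq:couple}
\|\mu-\tilde\mu\|_1\le\zeta+B\,\E_\chi\mathrm{err}.
\end{equation}
For $\pi_0$ in the true model we have $\chi=d$, so the right side is at most $3B\zeta\le\delta$.

Run MTR in the estimated model with radius $2\delta$ and the additional polyhedral constraint $\|\chi-\tilde d\|_1\le4B\zeta$.
In that model $\pi_0$ is feasible, and its tensor is within $2\delta$ of $\hat T$ on the event of Lemma \ref{lem:conc}.
As in Appendix B, the tensor of the output in the estimated model is within $6\delta$ of $\hat T$.
The output also satisfies $\E_\chi\mathrm{err}\le2\zeta+10B\zeta$, so (\ref{eq:couple}) is at most $13B^2\zeta=\delta$.
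By (\ref{eq:sandwich}), its true tensor is within $8\delta$ of that of $\pi_0$.
The rest of Appendix B applies unchanged.
\end{proof}

\subsection{The Parity Corridor}

Fix integers $G>r\ge1$, a rational $p\in(0,1]$, and a rational law $\psi$ on $\{0,\dots,G\}$.
Only the parameter $m$ below will grow.
The actions are $0$ and $1$.
With probability $1-p$, the process starts in an absorbing state $g\sim\psi$.
With probability $p$, it starts at hub $1$ of the following corridor.
\begin{itemize}
\item For $j<r$, hub $j$ leads to a state $(j,i_j,\beta_j)$, with $(i_j,\beta_j)$ uniform on $[m]\times\{0,1\}$.
This state leads to hub $j+1$.
\item Hub $r$ leads to a state $(r,i_r)$, with $i_r$ uniform on $[m]$.
The action taken there is called $\beta_r$, and the process then enters an absorbing end state.
\end{itemize}
The labels are the state--action pairs, so $n=\Theta(m)$.
The reward is zero.

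For a secret $x\in\{0,1\}^{r\times m}$, put $y_j=x_{j,i_j}\oplus\beta_j$ and $Y=y_1+\dots+y_r$.
All statements about $Y$ are conditional on entering the corridor.
The policy $\pi_x^+$ chooses $\beta_r$ so that $Y$ is even with probability $3/4$, independently of the past.
The policy $\pi_x^-$ does the same with ``odd''.
Both take action $0$ elsewhere.
Under $\pi_x^\pm$,
\begin{equation}
\label{eq:law}
\Pr(Y=j)=2^{-r}\binom rj\Big(1\pm\frac{(-1)^j}2\Big).
\end{equation}

The bit $y_j$ is a function of the label at time $2j-1$, and that time has weight $\omega_j=(1-\gamma)\gamma^{2j-1}$.
Suppose that $G\omega_r\ge1$, and let $a\in\{0,\dots,G-r\}$.
Define a cost as follows.
The absorbing state $g$ costs $g/G$.
In the corridor, including its end state, every label costs $a/(G-r)$, except that the label at time $2j-1$ costs
\[
\Big(1-\frac1{G\omega_j}\Big)\frac a{G-r}+\frac{y_j}{G\omega_j}\in[0,1].
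\]
Then $X_c=g/G$ in state $g$, and
\begin{equation}
\label{eq:cost}
X_c=(a+Y)/G\quad\text{in the corridor}.
\end{equation}
The cost and the trusted policy depend on $x$, but the MDP does not.

\begin{lemma}
\label{lem:hard}
Fix $\tau\in(0,1)$, a sign $\pm$, and $\theta\ge0$.
Suppose that either $r=1$ and $\theta<1$, or $r\ge3$, $\theta<r/2$ and Assumption \ref{as} holds.
Then no efficient learner with $O(m^\theta)$ trajectories of $\pi_x^\pm$ has the following property:
for all large $m$ and all $x$, with probability at least $2/3$, the law of $Y$ under its output is at total variation distance at least $\tau$ from $\mathrm{Bin}(r,1/2)$.
\end{lemma}

\begin{proof}
Suppose that such a learner exists.
We first use it to guess the last row of $x$.

Let $h$ consist of the history and the internal state of the output policy just before $i_r$ is drawn, and put $\varphi(h)=\E[(-1)^{y_r}\mid h]$.
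The bits $y_1,\dots,y_{r-1}$ are independent, uniform, and determined by $h$.
So the total variation distance in the statement is at most $\E|\varphi|/2$.
When the learner succeeds, we get $\E|\varphi|\ge2\tau$, and hence $\Pr(|\varphi|\ge\tau)\ge\tau$.

Simulate the policy to obtain one $h$.
For each $i\in[m]$, continue an independent copy from $h$ with $i_r=i$, and call its action $\hat x_{r,i}$.
Given $h$, the correlation
\[
\mathrm{cor}_r:=\frac1m\sum_i(-1)^{x_{r,i}\oplus\hat x_{r,i}}
\]
has mean $\varphi(h)$ and variance at most $1/m$.
Therefore, for large $m$ and every $x$,
\begin{equation}
\label{eq:guess}
\Pr(|\mathrm{cor}_r|\ge\tau/2)\ge\tau/2.
\end{equation}

Let $r=1$, and take $x$ uniformly random.
The guess is independent of the bits whose indices appear in no trajectory.
Thus $\E|\mathrm{cor}_1|\le O(m^{\theta-1})+m^{-1/2}\to0$, which contradicts (\ref{eq:guess}).
This case does not use efficiency.

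Let $r\ge3$.
Choose $\theta'\in(\theta,r/2)$, put $V=rm$, and take $\lceil V^{\theta'}\rceil$ parity samples.
View $[V]$ as $r$ rows of length $m$.
Keep the samples whose $j$-th index lies in row $j$ for every $j$.
Each sample is kept with probability at least $r^{-r}$, and the indices of a kept sample are independent and uniform in their rows.
With probability $1-o(1)$, we can form $r+1$ disjoint batches of size $\Omega(m^{\theta'})$.

A kept sample $(i_1,\dots,i_r,b)$ gives a passage through the corridor.
Draw $\beta_1,\dots,\beta_{r-1}$ uniformly and set $\beta_r=b\oplus\beta_1\oplus\dots\oplus\beta_{r-1}$, flipping $\beta_r$ if the sign is $-$.
In the planted case, this passage has exactly the law generated by $\pi_x^\pm$.
Trajectories that start outside the corridor can be generated directly.

For $l=1,\dots,r$, permute the rows so that row $l$ is last, and apply the guessing procedure to batch $l$.
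All programs are stopped at their time bounds.
This gives guesses $\hat x_{l,i}$ with correlations $\mathrm{cor}_l$.
Given $x$, the runs are independent.
By (\ref{eq:guess}), with probability at least $(\tau/2)^r$ we have $|\mathrm{cor}_l|\ge\tau/2$ for all $l$.

On the last batch, compute the average of $(-1)^{b\oplus\hat x_{1,i_1}\oplus\dots\oplus\hat x_{r,i_r}}$.
Given the secret and the guesses, its mean is $\frac12\prod_l\mathrm{cor}_l$ in the planted case and $0$ in the null case, and its variance is $o(1)$.
Declare ``planted'' if its absolute value exceeds $\frac14(\tau/2)^r$.
This test has advantage at least $(\tau/2)^r-o(1)$, which contradicts Assumption \ref{as}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
\emph{Upper bound.}
Let $k=\max\{2,k(F)\}$ be finite, and let $\epsilon>0$.
There is a $\zeta>0$ such that two laws whose first $k$ moments differ by at most $\zeta$ have values of $F$ within $\epsilon$.
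Otherwise, compactness of the set of laws on $[0,1]$ would give two laws with equal moments and different values of $F$.
Choose constants $\delta$ and $K$ with $4\delta+6k/\sqrt K\le\zeta$.
Theorem \ref{thm:upper} then gives $\theta(F,\epsilon)\le k/2$.

\emph{Lower bound.}
Suppose that $r\ge3$ and $\theta(F)<r/2$, or that $r=1$ and $\theta(F)<1$.
We show that $k(F)\le r-1$.
This proves the theorem, because $k(F)=0$ means that $F$ is constant.

Take any $G>r$ with $G\omega_r\ge1$, and consider laws on the grid $\{0,1/G,\dots,1\}$.
For $0\le a\le G-r$, let $\Gamma_a$ be the law of $(a+\mathrm{Bin}(r,1/2))/G$.
Let $\Delta_a$ be the signed measure with mass $(-1)^j2^{-r}\binom rj$ at $(a+j)/G$, for $0\le j\le r$.

\emph{Step 1: if all masses of the grid laws $\eta$ and $\eta'=\eta+t\Delta_a$ exceed $2|t|$, then $F(\eta)=F(\eta')$.}
By continuity, we may assume that $\eta$ and $t\ne0$ are rational.
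The hypothesis is symmetric in $\eta$ and $\eta'$, so it suffices to exclude $F(\eta)-F(\eta')=2\epsilon>0$.

Take $p=2|t|$.
Since $\eta-p\Gamma_a\ge0$, we can choose $\psi$ so that the absorbing initial states contribute exactly this measure to the law of the cost (\ref{eq:cost}).
By (\ref{eq:law}), the cost has law $\eta'$ under $\pi_x^\pm$, where the sign is that of $t$.
It has law $\eta$ under any policy for which $Y\sim\mathrm{Bin}(r,1/2)$.

With probability at least $2/3$, an $\epsilon$-safe learner outputs a policy with $F(\eta_c^{\hat\pi})\le F(\eta)-\epsilon$.
The function $F$ is continuous, and $W_1$ is at most the total variation distance.
So the law of $Y$ under this policy is at total variation distance at least $\tau$ from the binomial law, for some $\tau>0$ independent of $m$ and $x$.
By our assumption on $\theta(F)$, such a learner exists with an exponent covered by Lemma \ref{lem:hard}, which is a contradiction.

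\emph{Step 2: grid laws $\eta,\eta'$ with full support and the same first $r-1$ moments satisfy $F(\eta)=F(\eta')$.}
The $G+1-r$ measures $\Delta_a$ are linearly independent and annihilate all polynomials of degree below $r$.
The space of signed grid measures with this property has dimension $G+1-r$.
Hence $\eta'-\eta=\sum_at_a\Delta_a$ for some numbers $t_a$.
Move from $\eta$ to $\eta'$ in $L$ rounds, adding the measures $t_a\Delta_a/L$ one at a time in each round.
The path stays within $O(1/L)$ of the segment between $\eta$ and $\eta'$, on which all masses are bounded away from zero.
For large $L$, Step 1 applies to every move.

\emph{Step 3: general laws.}
Let $\eta$ and $\eta'$ be any laws on $[0,1]$ with the same first $r-1$ moments.
Define $\eta_G$ by drawing $X\sim\eta$, returning $\mathrm{Bin}(G,X)/G$ with probability $1-1/G$, and returning a uniform grid point otherwise.
Define $\eta_G'$ in the same way.
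The $j$-th moment of $\mathrm{Bin}(G,X)$ is a polynomial in $X$ of degree at most $j$.
Step 2 therefore gives $F(\eta_G)=F(\eta_G')$.
Letting $G\to\infty$ yields $F(\eta)=F(\eta')$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:rates} and Corollary \ref{cor:oracle}}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
The upper bounds follow from (\ref{eq:full}), because $\CVaR_\alpha$ is $(1/\alpha)$-Lipschitz in $W_1$.
For the lower bounds, take $\gamma=1-1/(4r)$, $G=8r$ and $a=0$.
Then $\gamma^{2r-1}\ge1/2$, so $G\omega_r\ge1$.

(a) Let $p=1$ and $r\ge3$.
At the point $j$, the distribution functions of (\ref{eq:law}) and of $\mathrm{Bin}(r,1/2)$ differ by $2^{-r-1}\binom{r-1}j$ in absolute value.
Summing over $j$ shows that these two laws of $Y$ are at $W_1$ distance $1/4$.
The corresponding cost laws are at distance $1/(32r)$.
If $\epsilon\le1/(64r)$, a successful output has a cost law at distance at least $1/(64r)$ from the binomial one, in $W_1$ and hence in total variation.
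Lemma \ref{lem:hard} gives $\theta_W(\epsilon)\ge r/2$.
Take $r=\lfloor1/(64\epsilon)\rfloor$.

(b) Let $r\ge4$ be even, let $p=2\alpha$, and let $\psi$ be concentrated at $0$.
Since $Y\ge0$, we have $\CVaR_\alpha(X_c)=\CVaR_{1/2}(Y)/G$ under every policy.
The binomial law and both laws in (\ref{eq:law}) are symmetric about $r/2$.
For these laws,
\[
\CVaR_{1/2}(Y)=r/2+\E|Y-r/2|.
\]
The second difference of $j\mapsto|j-r/2|$ equals $2$ at one point and $0$ elsewhere.
So the two laws in (\ref{eq:law}) shift $\CVaR_{1/2}(Y)$ from its binomial value in opposite directions, by
\[
2^{-r-1}\Big|\sum_j(-1)^j\binom rj\,|j-r/2|\Big|=2^{-r}\binom{r-2}{r/2-1}\ge\frac1{6\sqrt r}.
\]
Choose the sign that lowers it.
If $\epsilon\le1/(96r^{3/2})$, then a successful output of an $\epsilon$-safe learner has $\CVaR_{1/2}(Y)$ at least $1/(12\sqrt r)$ below the binomial value.
This forces a total variation distance bounded below in terms of $r$ alone.
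Lemma \ref{lem:hard} gives $\theta(\CVaR_\alpha,\epsilon)\ge r/2$, and $r$ can be taken of order $\epsilon^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
With $r=3$ and $p=1$, the corridor is an MDP of horizon six, and $Y$ is the return of a reward function with values in $[0,1]$.
By \cite[Sec.~5]{lm}, for a fixed horizon, $\tilde O(|\mathcal S||\mathcal A|)=\tilde O(m)$ demonstrations make the estimated return distributions of all rewards accurate to $1/100$ in $W_1$, with any fixed confidence.
An oracle with additive error $1/10$ then returns a policy whose law of $Y$ is within $0.12$ of (\ref{eq:law}).
By the computation in (a), this law is at $W_1$ distance at least $0.13$ from the binomial law.
Since $0\le Y\le3$, the total variation distance is at least $0.04$.
This contradicts Lemma \ref{lem:hard} with $\theta=5/4$.
\end{proof}

\end{document}
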